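\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\setlist{leftmargin=*}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fo}{f_{\mathrm{opt}}}
\newcommand{\fs}{f_{\mathrm{stab}}}
\newcommand{\fm}{f_{\mathrm{mon}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\avg}{avg}

\title{The welfare cost of performative hiring\\ is a sphere covering constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Simulations of reverse causal labor markets suggest that an employer who anticipates the response of workers raises their skill and lowers their welfare. We determine the worst-case size of this harm for linear utility, flat wages and quadratic costs, in the limit where skill is hard to change and the test is accurate. The employer's gain from anticipation vanishes in this limit. Yet workers can be left with a fraction arbitrarily close to $\kappa_d$ of their welfare under stable policies, and never with less. Here $d$ is the number of tested traits and $\kappa_d$ is the value of an extremal problem for coverings of $\R^d$ by unit balls. We prove that $\kappa_1=2/3$, $\kappa_2=7/12$ and $\kappa_d\sim 2\ln d/d$. We also locate the level of test noise at which the harm disappears, and show that requiring policies to be monotone in the skill score only replaces $\kappa_d$ by $\kappa_{d-1}$.
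\end{abstract}

\section{Introduction}

A hiring policy changes the workers to whom it is applied. \citet{somerstep2024} model this as \emph{reverse causal strategic learning}: workers pay to change their skill, and their test scores follow. They compare employers who anticipate this response (performatively optimal policies) with employers who only react to it (stable policies). With two skill levels, they give conditions under which anticipation raises employer utility and worker skill. With continuous skill they observe the same two effects in simulations, along with a third: workers are worse off once the cost of changing skill is counted. They give no bound on this loss, and we know of none in later work.

One might expect the loss to be small when workers can barely move, because optimal and stable policies then face almost the same population. We show that this is false, and we find the best guarantee that does hold. We use their market with linear utility, a flat wage $w$ and quadratic cost with coefficient $c$. We allow all hiring policies, and a test that measures $d$ traits of which only the first is productive; their setting is $d=1$. Our results concern the limit in which $w/c$ and the test noise $\sigma$ tend to zero.
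\begin{enumerate}
\item The worst-case ratio of worker welfare under optimal and stable policies is exactly a covering constant $\kappa_d$. With one trait, workers can lose a third of their welfare. With two they can lose $5/12$, to a policy built from the hexagonal lattice. With many they can lose almost all of it. For accurate tests we compute the leading order of the employer's utility, the gain in skill and the loss in welfare.
\item There is a critical noise level, of order $(w/c)^{3/2}\sqrt{\ln(c/w)}$ for a Gaussian test and $(w/c)^{1/2}$ for uniform noise. The full loss occurs when $\sigma$ is of smaller order, and no loss occurs when $\sigma$ is of larger order.
\item If a higher skill score may never lower the chance of being hired, the worst-case ratio is exactly $\kappa_{d-1}$. This requirement removes the harm only if nothing but skill is tested.
\end{enumerate}

\noindent\textbf{Related Work}

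\smallskip\noindent\textit{Performative prediction and labor markets:} Optimal and stable policies were introduced by \citet{perdomo2020}, who show that the two are close when the loss is Lipschitz and strongly convex and the distribution map is insensitive. The market of \citet{somerstep2024} descends from that of \citet{coate1993}. Later work on it treats group fairness \citep{somerstep2024fair} and estimation of the response \citep{bracale2025}.

\smallskip\noindent\textit{Strategic classification:} When agents game their features, \citet{milli2019} prove a trade-off between the learner's accuracy and the agents' burden. \citet{qian2026} construct economies with privately optimal screening rules under which manipulation costs approach the applicants' entire benefit. In our setting all changes are real and the distribution shift tends to zero. Our bounds hold for every optimal policy and match from both sides.

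\smallskip\noindent\textit{Delegation and rating design:} With a perfect test, a deterministic policy is a menu from which each worker takes the nearest point or opts out. This is a delegation problem, as in \citet{alonso2008}, \citet{zapechelnyuk2020} and \citet{xiao2026}, and we borrow three ideas from that literature. First, removing an interval from the menu raises the mean action where the type density is increasing \citep[Section 3.1]{kartik2021}. Second, integration by parts expresses the principal's payoff through the agent's indirect utility \citep{rochet1998,kleiner2026}. Third, distortions in one dimension can provide incentives in another \citep{koessler2012,kleiner2026}. The work of Kleiner is the closest in method. He characterizes optimal multidimensional mechanisms when the principal can lower the agent's payoff by assigning lotteries over actions. Our employer cannot do this, and must leave an accepted point within reach of almost every qualified worker. That constraint produces the covering problem.

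\smallskip\noindent\textit{Sphere coverings:} For a lattice of covering radius one, \citet{magazinov2017} proves that the mean squared distance to the lattice is at least $1/3$. We need the opposite extreme, over all periodic sets. Our bound is an analogue of the simplex bound of \citet{coxeter1959} for covering density, and it uses the moments of inertia of Delaunay simplices as in the method of Delone and Ryshkov \citep[see][]{schurmann2006}. These tools are classical, though we do not know of an earlier statement of the bound.

\medskip\noindent\textbf{Preliminaries}

\smallskip\noindent Let $U(f',f)$ be the utility of using policy $f'$ on a population that has responded to policy $f$, and write $U(f)=U(f,f)$. Optimal and stable policies are defined by
\[
\fo\in\arg\max_f U(f),\qquad \fs\in\arg\max_{f'}U(f',\fs).
\]
We write $y=(y_1,y')\in\R\times\R^{d-1}$ and $t_+=\max(t,0)$. Distances are Euclidean unless marked otherwise, cubes are closed and axis-parallel, and $\avg_Q$ is the Lebesgue average over $Q$.

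\section{Reverse causal hiring with several traits}

A worker starts with traits $Y\in\R^d$ drawn from a density $p$. The first trait is skill: hiring a worker with traits $z$ gives the employer utility $z_1$. (The utility $ay-1$ of \citet[Section 4.1]{somerstep2024} takes this form after translating skill and dividing by $a$.) We call workers with positive skill \emph{qualified}. The other traits, such as accent or style, are worthless to the employer.

A worker with traits $z$ receives the score $X=z+\sigma N$, where $\sigma>0$. A policy is a measurable function $f:\R^d\to[0,1]$, and it hires this worker with probability $H_f(z)=\E f(z+\sigma N)$. A worker who starts at $y$ moves to
\[
Z_f(y)\in\arg\max_z\; wH_f(z)-\tfrac c2|z-y|^2 .
\]
Nobody moves farther than the \emph{reach} $r=\sqrt{2w/c}$. In units of the wage, the worker's payoff is
\[
v_f(y)=\max_z\; H_f(z)-|z-y|^2/r^2 .
\]
With $Z=Z_f(Y)$, the employer's utility, the workers' welfare and their mean gain in skill are
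\[
U(f',f)=\E[Z_1H_{f'}(Z)],\qquad W(f)=\E\,v_f(Y),\qquad S(f)=\E[Z_1-Y_1].
\]
Thus $wW(f)$ is the aggregate welfare of \citet[Appendix B]{somerstep2024}. We make two assumptions.
\begin{enumerate}
\item The density $p$ is continuously differentiable on $\R^d$, $K=\int|\partial_1p|$ and $\E|Y_1|$ are finite, and $\pi=\P(Y_1>0)$ is positive.
\item The coordinates of $N$ are independent, with a common symmetric log-concave density $\phi$ and distribution function $\Phi$. They need not be Gaussian.
\end{enumerate}
Log-concavity is the usual monotone likelihood ratio condition for an additive test. If $\phi$ has bounded support $[-b,b]$, some scores may never occur, and stability says nothing about them. In that case we also require a stable policy to accept all scores with $x_1>\sigma b$, which only a qualified worker could produce. Optimal and stable policies exist (Lemma~\ref{lem:exist}).

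\begin{example}\label{ex:comb}
For intuition, take $d=1$ and a perfect test, and consider a range of qualified workers on which $p$ is linear with slope $p'>0$. Suppose the employer accepts only a grid of skills with spacing $2r$. Everyone moves to the nearest grid point and is hired. In each gap more workers move up than down, for a net gain in skill of $\int_0^r(r-t)\,2tp'\,dt=p'r^3/3$. The gain is tiny, but it costs the employer nothing. Workers spend on average a third of their wage to produce it.
\end{example}

\subsection{The covering problem}

In Example~\ref{ex:comb} the employer makes workers travel as far as possible while losing none of them. Call $\Lambda\subset\R^d$ a \emph{periodic covering} if it is a finite union of cosets of a full-rank lattice and $\dist(y,\Lambda)\le1$ for all $y$. Averaging over a period, define
\[
\kappa(\Lambda)=\avg\big(1-\dist(\cdot,\Lambda)^2\big),\qquad \kappa_d=\inf_\Lambda\kappa(\Lambda),\qquad \kappa_0=1 .
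\]

\begin{theorem}\label{thm:kappa}
The sequence $\kappa_d$ is nonincreasing, and for every $d\ge1$,
\begin{equation}\label{eq:simplex}
\kappa_d\ \ge\ \frac2d\sum_{i=2}^{d+1}\frac1i-\frac1{d+2}.
\end{equation}
Moreover:
\begin{enumerate}
\item $\kappa_1=2/3$ and $\kappa_2=7/12$, attained by $2\mathbb Z$ and by the hexagonal lattice.
\item $47/90\le\kappa_3\le21/40$.
\item $\kappa_d=(2\ln d+O(\ln\ln d))/d$ as $d\to\infty$.
\end{enumerate}
\end{theorem}

\section{Strategic hiring and labor force welfare}

From now on $d$, $p$ and $\phi$ are fixed, and limits are taken along a sequence of markets with $r\to0$ and $\sigma\to0$. In each market, $\fo$ and $\fs$ are \emph{arbitrary} optimal and stable policies. One may read $r\to0$ as a low wage, or as a fixed wage with traits that are costly to change.

\subsection{A floor on labor force welfare}

\begin{theorem}\label{thm:floor}
As $r,\sigma\to0$ at any rates, the following hold:
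\begin{enumerate}
\item $0\le U(\fo)-U(\fs)=O(r^2+\sigma^2)$.
\item $W(\fs)\to\pi$.
\item $\liminf W(\fo)/W(\fs)\ge\kappa_d$.
\end{enumerate}
\end{theorem}

In the limit, a reactive employer hires the qualified workers as they are. A performative employer can gain little from incentives, so it too must hire nearly all of them. The traits at which hiring is almost certain therefore form an approximate covering of the qualified region by balls of radius $r$. This caps the cost that can be imposed on workers, even by a randomized policy.

\subsection{Markets that attain the floor}

The accuracy that the employer needs depends on the tails of the noise. Define
\[
I(t)=\phi(\Phi^{-1}(t)),\qquad \sigma^*(r)=r\,I(r^2).
\]
Then $\sigma^*(r)$ is of order $r^3\sqrt{\ln(1/r)}$ for Gaussian noise, $r^3$ for logistic noise and $r$ for uniform noise. Let $p_1(t)=\int p(t,y')\,dy'$ be the density of skill, and put
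\[
\Omega_\pm=\{y:\ y_1>0,\ \pm\,\partial_1p(y)>0\},\qquad \beta=\int_{\Omega_+}\partial_1p,\qquad U_0=\E(Y_1)_+ .
\]
If skill is independent of the other traits and has a single peak, $\Omega_+$ describes the qualified workers below the mode.

\begin{theorem}\label{thm:sharp}
Suppose that $\sigma/\sigma^*(r)\to0$ and $\P(Y_1>0,\ \partial_1p(Y)=0)=0$. Then the following hold:
\begin{enumerate}
\item $W(\fo)\to\pi-(1-\kappa_d)\,\P(Y\in\Omega_+)$.
\item $U(\fo)=U_0+\frac wc\big[p_1(0)+(1-\kappa_d)\beta+o(1)\big]$.
\item $S(\fo)-S(\fs)=\frac wc\big[(1-\kappa_d)\beta+o(1)\big]$.
\end{enumerate}
\end{theorem}

The reason is that a worker's gain in skill equals $(w/c)\,\partial_1v_f$. Integrating by parts, the employer values the payoff of workers at $y$ with weight $-(w/c)\,\partial_1p(y)$. It therefore makes payoffs as high as possible on $\Omega_-$ and as low as possible on $\Omega_+$. Only the sign of the weight matters, so the loss survives as $w/c\to0$. If $\beta>0$ and $w=1$, workers lose a constant amount so that the employer can gain $O(1/c)$.

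\begin{example}[The constant $\kappa_d$ cannot be improved]\label{ex:tight}
Fix $m\in(1,2)$ and let $\chi(t)=6t^2-4t^3$. Let $p_1(t)$ equal $\chi(\frac{t-1}{m-1})$ on $[1,m]$, $\chi(\frac{2-t}{2-m})$ on $[m,2]$, and zero elsewhere. Let the other traits be independent standard normals. Then $\pi=1$ and $\P(Y\in\Omega_+)=m-1$. If $\sigma/\sigma^*(r)\to0$, Theorem~\ref{thm:sharp} gives
\[
W(\fo)/W(\fs)\to1-(1-\kappa_d)(m-1),
\]
which tends to $\kappa_d$ as $m\to2$. A constant loss also occurs in ordinary populations. If $Y$ is normal with identity covariance and positive mean skill, then $\P(Y\in\Omega_+)=\pi-1/2$.
\end{example}

Theorem~\ref{thm:sharp} also bears on equity. Take either population in Example~\ref{ex:tight}, with $d\ge2$. A policy that uses only $x_1$ faces the market with $d=1$, so its utility is at most $U_0+\frac wc[p_1(0)+\beta/3+o(1)]$. Since $1-\kappa_d\ge5/12$, for small $r$ \emph{every} optimal policy uses traits that are worthless and initially independent of skill.

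\subsection{Effects of test noise on labor force welfare}

The order of the accuracy condition in Theorem~\ref{thm:sharp} is sharp.

\begin{theorem}\label{thm:noise}
If $r,\sigma\to0$ and $\sigma/\sigma^*(r)\to\infty$, then $W(\fo)/W(\fs)\to1$.
\end{theorem}

A worker travels a distance of order $r$ only if the last step still raises the chance of being hired quickly. With a noisy test, this requires a residual chance of rejection. When $\sigma\gg\sigma^*(r)$, these rejections cost the employer more than the extra skill is worth. For a Gaussian test, a noise level as small as $\sigma=w/c$ already removes the harm in the limit.

\section{Markets with monotone hiring policies}

The policy in Example~\ref{ex:comb} rejects some scores that exceed accepted ones, which a regulator might forbid. Call $f$ \emph{monotone} if it is nondecreasing in $x_1$, and let $\fm$ be any maximizer of $U$ among monotone policies.

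\begin{theorem}\label{thm:mon}
The following hold:
\begin{enumerate}
\item As $r,\sigma\to0$ at any rates, $\liminf W(\fm)/W(\fs)\ge\kappa_{d-1}$.
\item For the first population in Example~\ref{ex:tight} and $\sigma=O(r^4)$, we have $W(\fm)/W(\fs)\to1-(1-\kappa_{d-1})(m-1)$. Hence $\kappa_{d-1}$ cannot be improved.
\end{enumerate}
\end{theorem}

The policy behind part 2 hires everyone whose skill score is above the mode. Everyone else must match one of a periodic set of arbitrary styles in the worthless traits. Workers then acquire skill to be exempt from this demand.

For $d=1$ the theorem shows that threshold policies cause no loss in our limit. The experiments of \citet{somerstep2024} use thresholds, which their Proposition B.1 shows to be optimal against a fixed population. The loss they observe at fixed $w/c$ therefore has a different source from ours, and restricting attention to thresholds can hide a constant fraction of worker welfare that an unrestricted performative employer would destroy.

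\section{Conclusion}

We have found the worst-case welfare cost of performative hiring when traits are hard to change and tests are accurate. Workers are guaranteed a fraction $\kappa_d$ of their stable welfare and no more, and this fraction tends to zero as the test measures more traits. Monotonicity removes one dimension from the problem, whereas a vanishing amount of noise can remove the harm altogether. Our results are asymptotic and rely on linear utility and symmetric quadratic costs. We have not determined $\kappa_d$ exactly for $d\ge3$, nor the loss when $\sigma$ is of the same order as $\sigma^*(r)$.

\begin{thebibliography}{99}
\bibitem[Alonso and Matouschek(2008)]{alonso2008} R.~Alonso and N.~Matouschek. Optimal delegation. \emph{Review of Economic Studies}, 75, 2008.
\bibitem[Bobkov(1996)]{bobkov1996} S.~Bobkov. Extremal properties of half-spaces for log-concave distributions. \emph{Annals of Probability}, 24, 1996.
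\bibitem[Bracale et~al.(2025)]{bracale2025} D.~Bracale, S.~Maity, Y.~Sun, and M.~Banerjee. Learning the distribution map in reverse causal performative prediction. In \emph{AISTATS}, 2025.
\bibitem[Coate and Loury(1993)]{coate1993} S.~Coate and G.~C. Loury. Will affirmative-action policies eliminate negative stereotypes? \emph{American Economic Review}, 83, 1993.
\bibitem[Conway and Sloane(1999)]{conway1999} J.~H. Conway and N.~J.~A. Sloane. \emph{Sphere Packings, Lattices and Groups}. Springer, third edition, 1999.
\bibitem[Coxeter et~al.(1959)]{coxeter1959} H.~S.~M. Coxeter, L.~Few, and C.~A. Rogers. Covering space with equal spheres. \emph{Mathematika}, 6, 1959.
\bibitem[Kartik et~al.(2021)]{kartik2021} N.~Kartik, A.~Kleiner, and R.~Van Weelden. Delegation in veto bargaining. \emph{American Economic Review}, 111, 2021. Section numbers refer to arXiv:2006.06773.
\bibitem[Kleiner(2026)]{kleiner2026} A.~Kleiner. Optimal delegation in a multidimensional world. arXiv:2208.11835, version of September 2026.
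\bibitem[Koessler and Martimort(2012)]{koessler2012} F.~Koessler and D.~Martimort. Optimal delegation with multi-dimensional decisions. \emph{Journal of Economic Theory}, 147, 2012.
\bibitem[Magazinov(2017)]{magazinov2017} A.~Magazinov. A proof of a conjecture by Haviv, Lyubashevsky and Regev on the second moment of a lattice Voronoi cell. arXiv:1707.03809, 2017.
\bibitem[Milli et~al.(2019)]{milli2019} S.~Milli, J.~Miller, A.~D. Dragan, and M.~Hardt. The social cost of strategic classification. In \emph{FAT*}, 2019.
\bibitem[Perdomo et~al.(2020)]{perdomo2020} J.~Perdomo, T.~Zrnic, C.~Mendler-D\"unner, and M.~Hardt. Performative prediction. In \emph{ICML}, 2020.
\bibitem[Qian and Yu(2026)]{qian2026} P.~Qian and S.~H. Yu. Screening AI-equipped applicants. arXiv:2610.34508, 2026.
\bibitem[Rochet and Chon\'e(1998)]{rochet1998} J.-C. Rochet and P.~Chon\'e. Ironing, sweeping, and multidimensional screening. \emph{Econometrica}, 66, 1998.
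\bibitem[Rogers(1957)]{rogers1957} C.~A. Rogers. A note on coverings. \emph{Mathematika}, 4, 1957.
\bibitem[Sch\"urmann and Vallentin(2006)]{schurmann2006} A.~Sch\"urmann and F.~Vallentin. Computational approaches to lattice packing and covering problems. \emph{Discrete \& Computational Geometry}, 35, 2006.
\bibitem[Somerstep et~al.(2024a)]{somerstep2024} S.~Somerstep, Y.~Sun, and Y.~Ritov. Learning in reverse causal strategic environments with ramifications on two sided markets. In \emph{ICLR}, 2024. arXiv:2404.13240.
\bibitem[Somerstep et~al.(2024b)]{somerstep2024fair} S.~Somerstep, Y.~Ritov, and Y.~Sun. Algorithmic fairness in performative policy learning: Escaping the impossibility of group fairness. arXiv:2405.20447, 2024.
\bibitem[Xiao(2026)]{xiao2026} P.~Xiao. Incentivizing agents through ratings: The value of randomization. arXiv:2407.10525, version of September 2026.
\bibitem[Zapechelnyuk(2020)]{zapechelnyuk2020} A.~Zapechelnyuk. Optimal quality certification. \emph{American Economic Review: Insights}, 2, 2020.
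\end{thebibliography}

\appendix

\section{Basic Properties of the Market}

Throughout the appendices we write
\[
\eps=\frac{r^2}2=\frac wc,\qquad \rho=\max(r,\sigma),\qquad \Omega=\{y:\ y_1>0,\ p(y)>0\},\qquad J(v)=-\int_{y_1>0}v\,\partial_1p .
\]
Since $p\ge0$, we have $\partial_1p=0$ wherever $p=0$. In particular $\Omega_\pm\subset\Omega$. When the policy is clear we drop it from the notation, fix a measurable selection $Z(y)$, and let $h(y)=H(Z(y))$ be the probability that the worker is hired. Constants $C$ depend only on $d$, $p$ and $\phi$.

\subsection{Worker responses}

\begin{lemma}\label{lem:resp}
For every policy the following hold:
\begin{enumerate}
\item $|Z(y)-y|\le r$ and $0\le v\le h\le1$. The function $Z_1(y_1,y')$ is nondecreasing in $y_1$.
\item For almost every $y$ the best response is unique and $Z(y)-y=\eps\nabla v(y)$.
\item $S(f)=-\eps\int v\,\partial_1p$. For every measurable real function $t(y')$, we have $\int p(t(y'),y')\,dy'\le K$ and
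\begin{equation}\label{eq:parts}
\E\big[(Z_1-Y_1)\one\{Y_1>t(Y')\}\big]=-\eps\int(vp)(t(y'),y')\,dy'-\eps\int_{y_1>t(y')}v\,\partial_1p .
\end{equation}
In particular $p_1\le K$.
\end{enumerate}
\end{lemma}

\begin{proof}
Translation is continuous in $L^1$, so $H_f$ has a modulus of continuity that does not depend on $f$. Hence best responses exist. Staying put pays at least zero, which gives the inequalities in part 1. Adding the optimality conditions at two points $y,\tilde y$ gives $\langle Z(y)-Z(\tilde y),y-\tilde y\rangle\ge0$, which gives the monotonicity.

The function $v(y)+|y|^2/r^2$ is a supremum of affine functions. So $v$ is locally Lipschitz and almost everywhere differentiable. If $z$ is a best response at $y$, then $H(z)-|z-\cdot|^2/r^2$ touches $v$ from below at $y$. At a point of differentiability this forces $\nabla v(y)=2(z-y)/r^2$, which is part 2.

For almost every $y'$, both $p(\cdot,y')$ and its derivative are integrable. Then $p(\cdot,y')$ vanishes at $\pm\infty$ and is at most $\int|\partial_1p(y_1,y')|\,dy_1$. Since $v$ and $\nabla v$ are bounded, part 3 follows by integrating $\eps\,p\,\partial_1v$ by parts on each such line.
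\end{proof}

\begin{lemma}\label{lem:exist}
The policies $\fo$, $\fm$ and $\fs$ exist.
\end{lemma}

\begin{proof}
In the weak-$*$ topology of $L^\infty$, the policies form a compact metrizable convex set, and the monotone policies form a closed subset. If $f_n\to f$, then $H_{f_n}\to H_f$ pointwise, and locally uniformly by equicontinuity. Thus $Z_{f_n}(y)\to Z_f(y)$ wherever the latter is unique. By dominated convergence $U(f',f)$ is jointly continuous, so $\fo$ and $\fm$ exist. It is also linear in $f'$, so the Fan--Glicksberg fixed point theorem gives $\fs$. For bounded noise, apply that theorem to the policies that equal one on $\{x_1>\sigma b\}$. This set always contains an unrestricted best response, because accepting such scores never lowers $U(\cdot,f)$.
\end{proof}

\subsection{Employer utility}

\begin{lemma}\label{lem:util}
Every policy satisfies
\begin{equation}\label{eq:upper}
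U(f)\le\E(Z_1)_+\le U_0+\eps J(v)+\eps\int_{|y_1|\le r}|\partial_1p| .
\end{equation}
If $f$ is $\fo$, $\fm$ or $\fs$, then $|U(f)-U_0|\le C\rho^2$, and for all $\delta\ge2r$,
\begin{equation}\label{eq:mistakes}
\E\big[\,|h(Y)-\one\{Y_1>0\}|\,\one\{|Y_1|\ge\delta\}\big]\le C\rho^2/\delta .
\end{equation}
\end{lemma}

\begin{proof}
Write $U(f)=\E(Z_1)_+-M(f)$, where $M(f)=\E\big[|Z_1|\,|h(Y)-\one\{Z_1>0\}|\big]\ge0$. By Lemma~\ref{lem:resp}(1), up to a null set $\{Z_1>0\}=\{Y_1>t(Y')\}$ for a measurable function with $|t|\le r$. Apply \eqref{eq:parts}, discard its nonpositive boundary term, and use $\E[Y_1\one\{Y_1>t(Y')\}]\le U_0$. This gives \eqref{eq:upper}. In the other direction, $(Z_1)_+\ge Z_1\one\{Y_1>0\}$, and we can apply \eqref{eq:parts} with $t=0$. Together these give, for every policy,
\begin{equation}\label{eq:twoside}
|\E(Z_1)_+-U_0|\le2K\eps .
\end{equation}

Let $f_0=\one\{x_1>0\}$. Since $p_1\le K$ and $N_1$ has finite variance, the response $Z$ to any policy $f$ satisfies
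\[
\E(Z_1)_+-U(f_0,f)=\E\Big[|Z_1|\,\Phi\Big(-\frac{|Z_1|}\sigma\Big)\Big]\le2K\int_0^\infty(t+r)\,\Phi\Big(-\frac{(t-r)_+}\sigma\Big)dt\le C\rho^2 .
\]
So $U(f_0,f)\ge U_0-C\rho^2$ for every $f$. Now $U(\fs)\ge U(f_0,\fs)$ and $U(\fo)\ge U(\fm)\ge U(f_0,f_0)$. Hence all three policies have $U(f)\ge U_0-C\rho^2$. With \eqref{eq:twoside}, this gives $|U(f)-U_0|\le C\rho^2$ and $M(f)\le C\rho^2$. If $|Y_1|\ge\delta\ge2r$, then $Z_1$ has the sign of $Y_1$ and $|Z_1|\ge\delta/2$. This proves \eqref{eq:mistakes}.
\end{proof}

\subsection{The noise}

We use the following standard properties of a symmetric log-concave density.
\begin{enumerate}[label=(N\arabic*)]
\item The function $I$ is positive, concave and symmetric about $1/2$ on $(0,1)$, and $(\Phi^{-1})'=1/I$ \citep{bobkov1996}. So $I$ is nondecreasing on $(0,1/2]$, and $I(\lambda t)\ge\lambda I(t)$ for $\lambda\in(0,1]$.
\item For $x\ge0$ we have $x\phi(x)\le1/2$, by unimodality, and $\Phi(-2x)\le2\Phi(-x)^2$, because $\Phi$ is log-concave.
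\item If $1-H(z)\le a\in(0,1)$ and $t\ge0$, then $1-H(z\pm te_j)\le\Phi(\Phi^{-1}(a)+t/\sigma)$ for each coordinate vector $e_j$. This is the Neyman--Pearson lemma for a family with monotone likelihood ratio, applied to the test $1-f$.
\end{enumerate}

\section{Section 2 Proofs}

\subsection{Proof of Theorem \ref{thm:kappa}}

\begin{proof}
If $\Lambda$ is a periodic covering of $\R^d$, then $(1+\eta^2/4)^{-1/2}(\Lambda\times\eta\mathbb Z)$ is one of $\R^{d+1}$, and its value tends to $\kappa(\Lambda)$ as $\eta\to0$. So $\kappa_{d+1}\le\kappa_d$.

\emph{The lower bound.} The Delaunay subdivision of a periodic covering $\Lambda$ is a periodic tiling by polytopes with vertices in $\Lambda$. Each is inscribed in a sphere with no point of $\Lambda$ inside, and so of radius at most one. Triangulate the polytopes periodically, using only their vertices. It suffices to bound the mean of $\dist(\cdot,\Lambda)^2$ on one simplex. Let its vertices be $a_1,\dots,a_n$, where $n=d+1$, and let $\bar a$ be their centroid. The centroid minimizes the sum of squared distances to the vertices, so $\sum_i|a_i-\bar a|^2\le n$.

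A uniform point of the simplex is $y=\sum_i\lambda_ia_i$, with $\lambda$ uniform on the probability simplex. Let $j$ be the index of the largest coordinate of $\lambda$ and put $\mu=\lambda-e_j$, so that $y-a_j=\sum_i\mu_ia_i$. The law of $\mu$ is invariant under permutations and $\sum_i\mu_i=0$. Therefore
\[
\E\mu\mu^{\mathsf T}=\frac{\E|\mu|^2}{d}\Big(\mathrm{Id}-\frac1n\one\one^{\mathsf T}\Big).
\]
The classical formulas for uniform spacings are $\E|\lambda|^2=2/(n+1)$ and $\E\max_i\lambda_i=\frac1n\sum_{i=1}^n1/i$. They give
\begin{align*}
\E\dist(y,\Lambda)^2\le\E|y-a_j|^2&=\frac{\E|\mu|^2}d\sum_i|a_i-\bar a|^2\\
&\le\frac nd\Big(1+\frac2{n+1}-\frac2n\sum_{i=1}^n\frac1i\Big)=1-\frac2d\sum_{i=2}^{d+1}\frac1i+\frac1{d+2}.
\end{align*}
This is \eqref{eq:simplex}. For $d=1,2,3$ its right side is $2/3$, $7/12$ and $47/90$.

\emph{Low dimensions.} The following second moments of Voronoi cells are classical \citep[Chapter 21]{conway1999}. The mean of $|y|^2$ is $1/3$ on $[-1,1]$ and $5/12$ on the regular hexagon of circumradius one, which proves part 1. The body-centered cubic lattice has the cell $\{\|y\|_\infty\le1,\ \|y\|_1\le3/2\}$. Its squared circumradius is $5/4$, and the mean of $|y|^2$ on it is $19/32$. After rescaling, $\kappa_3\le1-19/40$.

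\emph{High dimensions.} For $d\ge3$, \citet{rogers1957} constructs a periodic covering of $\R^d$ by unit balls with density $\theta\le d\ln d+d\ln\ln d+5d$. The fraction of space within distance $t$ of its centers is at most $\min(1,\theta t^d)$. Hence
\[
\kappa_d\le\int_0^12t\min(1,\theta t^d)\,dt=1-\frac d{d+2}\,\theta^{-2/d}\le\frac{2+2\ln\theta}d .
\]
On the other hand, \eqref{eq:simplex} gives $\kappa_d\ge(2\ln d-3)/d$.
\end{proof}

\subsection{Approximate coverings}

The sets that arise from policies are not periodic, and they cover only most of the workers. The next lemma shows that this does not change the constant.

\begin{lemma}\label{lem:cover}
For $k\ge1$ and $\delta\in(0,1/4)$ there is a constant $C_{k,\delta}$ with the following property. For every $B\subset\R^k$ and every cube $Q\subset\R^k$ of side $\ell\ge r$,
\[
\avg_Q\Big(1-\frac{\dist(\cdot,B)^2}{r^2}\Big)_+\ \ge\ \kappa_k-4\delta-\frac{8kr}\ell-C_{k,\delta}\,\avg_Q\one\{\dist(\cdot,B)>r\},
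\]
where $\dist(\cdot,\emptyset)=\infty$.
\end{lemma}

\begin{proof}
By scaling, let $r=1$. Let $V$ be the volume of $\{y\in Q:\dist(y,B)>1\}$. Let $B_0$ be a maximal $\delta$-separated subset of $\{z\in B:\dist(z,Q)\le2\}$. Let $E$ be a maximal $2\delta$-separated subset of $\{y\in Q:\dist(y,B)>1+\delta\}$. Both sets are finite. The open balls of radius $\delta$ about the points of $E$ are disjoint and lie in $\{\dist(\cdot,B)>1\}$. Each has at least a fraction $2^{-k}$ of its volume in $Q$. Hence the points within distance 2 of $E$ have total volume at most $C_{k,\delta}V$, where $C_{k,\delta}=(4/\delta)^k$.

Every point of $Q$ is within $R=1+2\delta<2$ of $B_0\cup E$. Put $A=(B_0\cup E)+\ell\mathbb Z^k$. Then $A/R$ is a periodic covering, so
\[
\kappa_k\le\avg_Q\big(1-\dist(\cdot,A)^2/R^2\big).
\]
Suppose that $y\in Q$ is farther than 4 from $\partial Q$ and farther than 2 from $E$. All nontrivial translates of $B_0\cup E$ are then farther than 2 from $y$, so the nearest point of $A$ lies in $B_0\subset B$. At such $y$,
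\[
1-\dist(y,A)^2/R^2\le\big(1-\dist(y,B)^2\big)_++1-R^{-2}\le\big(1-\dist(y,B)^2\big)_++4\delta .
\]
The remaining points form a fraction at most $8k/\ell+C_{k,\delta}V/\ell^k$ of $Q$, and there the integrand is at most one.
\end{proof}

\section{Section 3 Proofs}

Given a sequence of policies, call $\bar v$ a \emph{limit profile} if $v\to\bar v$ weak-$*$ in $L^\infty(\R^d)$ along a subsequence. Then $0\le\bar v\le1$, and along that subsequence
\begin{equation}\label{eq:limits}
W(f)\to\int\bar v\,p,\qquad J(v)\to J(\bar v),\qquad S(f)/\eps\to-\int\bar v\,\partial_1p .
\end{equation}
Every subsequence has a further subsequence of this kind, so it suffices to study limit profiles. For $\fo$, $\fm$ and $\fs$, the bounds $v\le h$ and \eqref{eq:mistakes} give
\begin{equation}\label{eq:basic}
\bar v=0\ \text{ a.e.\ on }\{y_1<0,\ p>0\},\qquad \int_Q(1-h)\to0\ \text{ for every compact }Q\subset\Omega .
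\end{equation}

\subsection{Proof of Theorem \ref{thm:floor}}

\begin{proof}
Part 1 follows from Lemma~\ref{lem:util}.

\emph{Stable policies.} Fix $y\in\Omega$ and let $\eta=y_1/(3d+4)$. We claim that eventually $\fs=1$ almost everywhere on the cube $\{\|x-y\|_\infty\le\eta\}$. For bounded noise this follows from the definition of stability. Otherwise $\psi=\phi/\phi(0)$ is positive everywhere, and $U(f',\fs)$ is a positive multiple of $\int f'g$, where
\[
g(x)=\E\Big[Z_1\prod_{j=1}^d\psi\Big(\frac{x_j-Z_j}\sigma\Big)\Big].
\]
So $\fs=1$ almost everywhere on $\{g>0\}$. Let $r\le\eta$ and $\|x-y\|_\infty\le\eta$. The workers with $\|Y-y\|_\infty\le\eta$ have a fixed mass $q>0$, and they satisfy $Z_1\ge\eta$ and $\|x-Z\|_\infty\le3\eta$. The workers with $Z_1<0$ satisfy $x_1-Z_1\ge3\eta(d+1)$. Log-concavity gives $\psi((d+1)t)\le\psi(t)^{d+1}$, so
\[
g(x)\ge\eta q\,\psi(3\eta/\sigma)^d-(\E|Y_1|+r)\,\psi(3\eta/\sigma)^{d+1}.
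\]
This is positive for small $\sigma$, which proves the claim. It follows that $v(y)\ge H(y)\to1$. Thus every limit profile of $\fs$ equals one almost everywhere on $\Omega$. With \eqref{eq:limits} and \eqref{eq:basic}, this gives part 2.

\emph{Optimal policies.} Fix a cube $Q\subset\Omega$ and $\delta\in(0,1/4)$, and let $B=\{z:H(z)\ge1-\delta\}$. A worker may move to any point of $B$, so
\[
v(y)\ge\big(1-\dist(y,B)^2/r^2\big)_+-\delta .
\]
If $\dist(y,B)>r$, then $Z(y)\notin B$ and $1-h(y)>\delta$. By \eqref{eq:basic}, the volume of such $y$ in $Q$ tends to zero. Lemma~\ref{lem:cover} now gives $\avg_Q\bar v\ge\kappa_d-5\delta$. Let $\delta\to0$ and apply the Lebesgue differentiation theorem. Every limit profile of $\fo$ therefore satisfies
\begin{equation}\label{eq:floor}
\bar v\ge\kappa_d\quad\text{a.e.\ on }\Omega .
\end{equation}
Hence $\liminf W(\fo)\ge\kappa_d\pi$, which gives part 3.
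\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}

We first show that an accurate test lets the employer offer a discrete menu while rejecting almost none of the workers who take it.

\begin{lemma}\label{lem:menu}
Suppose that $\sigma/\sigma^*(r)\to0$. Fix $\delta\in(0,1/10)$ and $0<\alpha\le\delta/(5\sqrt d)$, and put $s=\alpha r$ and $\tau=2d\,\Phi(-s/\sigma)$. Let $A\subset\R^d$ be a nonempty set whose points are at $\ell^\infty$ distance at least $4s$ from each other. Let $f$ be the indicator of $A+[-s,s]^d$ and let $D=\dist(\cdot,A)$. Then $\tau=O(r^4)$, and the following hold for small $r$, uniformly in $A$:
\begin{enumerate}
\item $H\ge1-\tau$ on $A$, and $H\le\tau$ at points whose $\ell^\infty$ distance from $A$ exceeds $2s$.
\item $(1-D^2/r^2)_+-\tau\le v\le(1-D^2/r^2)_++\delta$.
\item $1-h(y)=o(r^2)$, uniformly over all $y$ with $h(y)\ge\delta$.
\end{enumerate}
\end{lemma}

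\begin{proof}
Let $x=-\Phi^{-1}(r^2)$. By the hypothesis and (N2), eventually $s/\sigma\ge1/I(r^2)\ge2x$. So $\tau\le4dr^4$, again by (N2). Part 1 follows from $\P(\|\sigma N\|_\infty\ge s)\le\tau$, and it implies the lower bound in part 2. The upper bound is clear if $h(y)\le\tau$. Otherwise $|Z(y)-y|\ge D(y)-2s\sqrt d\ge D(y)-\delta r/2$. The bound then follows because $(1-t^2)_+$ is nonincreasing and 2-Lipschitz for $t\ge0$.

For part 3, let $z=Z(y)$. By part 1 there is $a\in A$ with $\|z-a\|_\infty\le2s$. For any $u$ with $\|u-a\|_\infty\le2s$, put
\[
q_j(u)=\Phi\big((|u_j-a_j|-s)/\sigma\big).
\]
This is the probability that the $j$th score falls beyond the nearer $j$th face of the cube at $a$. On the event $\|\sigma N\|_\infty<s$, the score $u+\sigma N$ can neither pass the opposite faces nor reach another cube. Therefore
\begin{equation}\label{eq:product}
\Big|H(u)-\prod_j(1-q_j(u))\Big|\le\tau .
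\end{equation}

Fix $\lambda\in(0,1)$ and suppose that $q=q_j(z)\ge2\lambda r^2$ for some $j$. By \eqref{eq:product}, $\prod_i(1-q_i(z))\ge\delta/2$, and in particular $q\le1-\delta/2$. Since $q_j(a)\le\tau<q/2$, the worker can move $z_j$ toward $a_j$ until $q_j$ equals $q/2$. By (N1), the length of this move is
\[
t=\sigma\int_{q/2}^q\frac{d\zeta}{I(\zeta)}\le\frac{\sigma q}{2I(\lambda r^2)}\le\frac{\sigma}{\sigma^*(r)}\cdot\frac{rq}{2\lambda}.
\]
The move costs at most $(2rt+t^2)/r^2=o(q)$. By \eqref{eq:product} it raises $H$ by at least $\delta q/4-2\tau\ge\delta q/8$. For small $r$, independently of $y$ and $A$, this contradicts the optimality of $z$. So $q_j(z)<2\lambda r^2$ for all $j$, and $1-h(y)\le2d\lambda r^2+\tau$. Since $\lambda$ was arbitrary, part 3 follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Since $p_1(0)=-\int_{y_1>0}\partial_1p$, the constant in part 2 is
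\[
J^*=p_1(0)+(1-\kappa_d)\beta=\int_{\Omega_-}|\partial_1p|-\kappa_d\int_{\Omega_+}\partial_1p .
\]
We construct policies showing that
\begin{equation}\label{eq:goal}
\liminf\,(U(\fo)-U_0)/\eps\ge J^*,
\end{equation}
and then deduce the limit profile of every optimal policy.

\emph{The menu.} Fix $\delta\in(0,1/10)$ and a periodic covering $\Lambda$ with $\kappa(\Lambda)\le\kappa_d+\delta$. Write $\Lambda_r=(1-\delta)r\Lambda$. Fix $\alpha\le\delta/(5\sqrt d)$ so small that the points of $\Lambda_r$ are at $\ell^\infty$ distance at least $4s$ from each other, where $s=\alpha r$. Since $\Omega_+$ is open, there is a finite, possibly empty, union of cubes $\Gamma\subset\Omega_+$ with $\int_{\Omega_+\setminus\Gamma}\partial_1p\le\delta$. Define two sets:
\begin{itemize}
\item $A_1$ consists of the points of $\Lambda_r$ within distance $r$ of $\Gamma$.
\item $A_2$ consists of the points $x$ of the grid $(\delta r/\sqrt d)\mathbb Z^d$ that satisfy $x_1\ge r$ and $x\notin\Gamma$ and are at $\ell^\infty$ distance at least $4s$ from $A_1$.
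\end{itemize}
Let $f$ be the policy of Lemma~\ref{lem:menu} for $A=A_1\cup A_2$. For small $r$ we have $A\subset\{x_1\ge r\}$, and the following bounds hold.
\begin{enumerate}[label=(\alph*)]
\item If $y_1\ge r$ and $\dist(y,\Gamma)>\delta r$, then $D(y)\le2\delta r$. Indeed, rounding the coordinates of $y$ up gives a grid point within $\delta r$ of $y$. That point is in $A_2$ or within $4s\sqrt d\le\delta r$ of $A_1$.
\item If $\dist(y,\Gamma)\le\delta r$, then the nearest point of $\Lambda_r$ is in $A_1$. So $D(y)\le(1-\delta)r$.
\item If $3\delta r\le y_1<r$, then (a) applied to $(r,y')$ gives $D(y)\le(1-\delta)r$.
\end{enumerate}

\emph{Its utility.} By (a)--(c) and Lemma~\ref{lem:menu}(2), every worker with $y_1\ge3\delta r$ has $h\ge v\ge1-(1-\delta)^2-\tau\ge\delta$. So these workers have $h=1-o(r^2)$. Every other worker contributes $Z_1h\ge-\tau|Z_1|$, because $Z_1<0$ implies $h\le\tau$. Hence
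\[
U(f)\ge\E[Z_1\one\{Y_1>3\delta r\}]-o(\eps).
\]
Since $p_1\le K$, we have $\E[Y_1\one\{Y_1>3\delta r\}]\ge U_0-9K\delta^2\eps$. On the hyperplane $y_1=3\delta r$ we have $D\ge(1-3\delta)r$, and so $v\le7\delta$. Now \eqref{eq:parts} with $t=3\delta r$ gives
\[
(U(f)-U_0)/\eps\ge J(v)-8K\delta-o(1).
\]

It remains to bound $J(v)$. At each $y\notin\Gamma$ with $y_1>0$, (a) shows that eventually $v(y)\ge1-\delta$. At each interior point of $\Gamma$, eventually $D(y)=\dist(y,\Lambda_r)$. The rescaled periodic function $1-\dist(\cdot,\Lambda_r)^2/r^2$ converges weak-$*$ to its mean, which is
\[
1-(1-\delta)^2(1-\kappa(\Lambda))\le\kappa_d+3\delta .
\]
With Lemma~\ref{lem:menu}(2) and dominated convergence, we obtain
\[
\liminf J(v)\ge(1-\delta)\int_{\Omega_-}|\partial_1p|-(\kappa_d+4\delta)\int_\Gamma\partial_1p-\delta\ge J^*-(4K+1)\delta .
\]
Since $U(\fo)\ge U(f)$ and $\delta$ was arbitrary, \eqref{eq:goal} follows.

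\emph{All optimal policies.} Let $\bar v$ be a limit profile of $\fo$. By \eqref{eq:goal} and \eqref{eq:upper},
\[
J^*\le J(\bar v)=J^*-\int_{\Omega_+}(\bar v-\kappa_d)\,\partial_1p-\int_{\Omega_-}(1-\bar v)\,|\partial_1p| .
\]
Both integrands are nonnegative, by \eqref{eq:floor} and $\bar v\le1$. So almost everywhere $\bar v=\kappa_d$ on $\Omega_+$ and $\bar v=1$ on $\Omega_-$, and $J(\bar v)=J^*$. Part 2 now follows from \eqref{eq:upper} and \eqref{eq:goal}. By hypothesis $\Omega_+\cup\Omega_-$ contains almost all qualified workers, so part 1 follows from \eqref{eq:limits} and \eqref{eq:basic}. The same two displays give $S(\fo)/\eps\to J^*$. They also give $S(\fs)/\eps\to p_1(0)$, because the limit profiles of $\fs$ equal one on $\Omega$. This proves part 3.
\end{proof}

\subsection{Proof of Theorem \ref{thm:noise}}

\begin{proof}
We first check that $rI(\rho^2)/\sigma\to0$. In markets with $\rho=r$ this is the hypothesis. Consider those with $\rho=\sigma$. If $I(0+)=0$, the quantity is at most $I(\sigma^2)\to0$. If $I(0+)>0$, it is at most $(I(1/2)/I(0+))\,\sigma^*(r)/\sigma\to0$.

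Fix $L\ge1$, put $a=L\rho^2$, and consider a worker with $1-h(y)\le a$ under $\fo$. For small $\rho$, (N1) gives
\[
t_0:=\sigma\big(\Phi^{-1}(2a)-\Phi^{-1}(a)\big)\ge\frac{\sigma a}{I(2a)}\ge\frac{\sigma\rho^2}{2I(\rho^2)} .
\]
Fix a coordinate $j$, and let $\xi=|Z_j(y)-y_j|$ and $t=\min(t_0,\xi)$. Moving $Z_j$ back toward $y_j$ by $t$ saves the worker $(2\xi t-t^2)/r^2\ge\xi t/r^2$. By (N3), it lowers $H$ by at most $2a$. The optimality of $Z(y)$ therefore gives $\xi t\le2L\rho^2r^2$, and so
\[
\frac\xi r\le\max\Big\{\sqrt{2L}\,\rho,\ \frac{4L\,rI(\rho^2)}\sigma\Big\}\to0 .
\]
Thus $v(y)=h(y)-|Z(y)-y|^2/r^2\to1$ uniformly over such workers.

Fix $\delta>0$. By \eqref{eq:mistakes} and Markov's inequality, the qualified workers with $1-h>a$ eventually have mass at most $K\delta+C/(\delta L)$. Letting $L\to\infty$ and then $\delta\to0$ gives $\liminf W(\fo)\ge\pi$. The reverse bound follows from \eqref{eq:basic}, and $W(\fs)\to\pi$ by Theorem~\ref{thm:floor}.
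\end{proof}

\section{Section 4 Proofs}

\subsection{Proof of Theorem \ref{thm:mon}}

\begin{proof}
If $f$ is monotone, then $H$ is nondecreasing in $z_1$. For $d=1$ we have $Z(y-r)\le y$, and so $v(y)\ge H(y)\ge h(y-r)$. By \eqref{eq:basic}, every limit profile of $\fm$ equals one on $\Omega$. This proves both parts, so assume that $d\ge2$.

\emph{Part 1.} Fix a cube $Q\subset\Omega$ and $\delta\in(0,1/4)$. For each $y_1$, let
\[
B_{y_1}=\{z'\in\R^{d-1}:H(y_1,z')\ge1-\delta\}.
\]
Then $v(y)\ge(1-\dist(y',B_{y_1})^2/r^2)_+-\delta$. The point $z=Z(y-re_1)$ satisfies $z_1\le y_1$ and $|z'-y'|\le r$, and monotonicity gives $H(y_1,z')\ge h(y-re_1)$. Hence $\dist(y',B_{y_1})>r$ implies $1-h(y-re_1)>\delta$. Apply Lemma~\ref{lem:cover} with $k=d-1$ on each slice of $Q$, and average over $y_1$. This gives
\[
\avg_Qv\ge\kappa_{d-1}-5\delta-o(1)-C_{d-1,\delta}\,\avg_Q\one\{1-h(\cdot-re_1)>\delta\}.
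\]
The last term tends to zero by \eqref{eq:basic}, applied to a compact neighborhood of $Q$ in $\Omega$. As before, every limit profile of $\fm$ satisfies $\bar v\ge\kappa_{d-1}$ almost everywhere on $\Omega$. This proves part 1.

\emph{Part 2.} Fix $\delta\in(0,1/10)$ and a periodic covering $\Lambda$ of $\R^{d-1}$ with $\kappa(\Lambda)\le\kappa_{d-1}+\delta$. Put
\[
\Lambda_r=(1-\delta)r\Lambda,\qquad A=(\R\times\Lambda_r)\cup\{x_1\ge m\},\qquad D=\dist(\cdot,A),\qquad s=r^{7/2}.
\]
The policy $f=\one\{D\le s\}$ is monotone. Since $\sigma=O(r^4)$ and $\E|N|^8<\infty$, we have $\tau:=\P(\sigma|N|>s)=O(r^4)$. Also $H\ge1-\tau$ on $A$, and $H\le\tau$ where $D>2s$.

Every worker has $D(y)\le(1-\delta)r$. So $h(y)\ge v(y)\ge\delta>\tau$, and hence $D(Z(y))\le2s$. Comparing $Z(y)$ with the nearest point of $A$ gives
\[
1-h(y)\le\tau+\frac{4rs+4s^2}{r^2}=o(\eps).
\]
Moreover $|Z(y)-y|\ge D(y)-2s$ and $v\ge1-\tau-D^2/r^2$, so $v=1-D^2/r^2+o(1)$ uniformly. All workers in this population are qualified, so Lemma~\ref{lem:resp}(3) gives
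\[
U(f)=\E Z_1+o(\eps)=U_0+\eps J(v)+o(\eps).
\]
On $\Omega_-$ we have $D=0$. At each point of $\Omega_+$, eventually $D(y)=\dist(y',\Lambda_r)$. Averaging the periodic function as in the proof of Theorem~\ref{thm:sharp}, and letting $\delta\to0$, we obtain
\[
\liminf\,(U(\fm)-U_0)/\eps\ge\int_{\Omega_-}|\partial_1p|-\kappa_{d-1}\int_{\Omega_+}\partial_1p .
\]
By \eqref{eq:upper}, $J(\bar v)$ is at least the right side for every limit profile $\bar v$ of $\fm$. Since $\kappa_{d-1}\le\bar v\le1$ on $\Omega$, this forces $\bar v=\kappa_{d-1}$ on $\Omega_+$ and $\bar v=1$ on $\Omega_-$, almost everywhere. Therefore $W(\fm)\to1-(1-\kappa_{d-1})(m-1)$, while $W(\fs)\to1$.
\end{proof}

\end{document}
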